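# A short energy-based proof of stability for Neural IDA-PBC under approximate matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural IDA-PBC builds a controller from a learned port-Hamiltonian model that satisfies the matching equation only approximately. Sanchez-Escalonilla Plaza, Zoboli and Jayawardhana considered models with positive definite damping and energy Hessian. They showed that, under a dissipation condition, the closed loop has a locally asymptotically stable equilibrium if the mismatch and its Jacobian are small on an energy sub-level set. Their proof relies on a general total stability lemma. We give a direct proof, consisting of one application of the contraction principle and one inequality for the shifted Hamiltonian. It provides an explicit mismatch threshold and does not need the dissipation condition. If the sub-level set is compact, convex and interior to the design domain, the same inequality gives exponential convergence on the whole set.

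**Keywords:** Port-Hamiltonian systems; IDA-PBC; Neural networks; Shifted Hamiltonian; Total stability.

## 1 Introduction

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) stabilizes a plant by giving its closed loop a prescribed port-Hamiltonian form [7]. This form must solve a partial differential equation, the matching equation. Neural IDA-PBC searches for a solution numerically [8], and therefore leaves a mismatch that generally moves the equilibrium. The main result of Sanchez-Escalonilla Plaza, Zoboli and Jayawardhana [9, Theorem 2] states that the displaced equilibrium exists and is asymptotically stable when the mismatch is small in the $C^1$ sense.

The proof in [9] linearizes the learned model and then invokes the total stability lemma of Astolfi and Praly [1, Lemma 5]; see [12] for a discrete-time counterpart. Most of the work lies in that lemma, which operates on two scales. It first finds a stable equilibrium inside a small ellipsoid of a quadratic Lyapunov function. It then has to bring the remaining trajectories into the ellipsoid. For local stability alone, one can instead use the classical persistence of hyperbolic equilibria [4, Chapter 16], which combines the inverse function theorem, continuity of eigenvalues and stability by linearization. Both routes are formulated for $C^1$ vector fields, and the second does not identify a domain of attraction.

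In this paper, we use the convexity of the learned energy to avoid both the linearization and the two scales. Positive definite damping makes the matrix $J-R$ invertible, so the closed loop factors as
$$\dot x=\big(J(x)-R(x)\big)\big(\nabla H(x)-w(x)\big)$$
with a small Lipschitz function $w$. The equilibrium is then the fixed point of a gradient step, and the Hamiltonian shifted to that point is a Lyapunov function. Beyond calculus and basic facts on differential equations, the proof uses only Banach's fixed point theorem.

These ingredients have precedents. The shifted Hamiltonian is the Bregman divergence [2], used as a storage function by Jayawardhana et al. [5]. The closest work is that of Monshizadeh et al. [6], who use it with state-dependent $J$ and $R$ to prove stability of a given equilibrium under a constant input. Ferguson et al. [3] move a structured disturbance through the system matrix so that it appears as a constant offset of the gradient. Solving a strongly monotone equation by a contractive step goes back to Zarantonello [11]. Our contribution is to combine these ideas for a state-dependent mismatch, where the equilibrium is not known to exist in advance.

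Section 2 fixes the setting and recalls the theorem of [9]. Section 3 contains the proof and comments on its hypotheses. Section 4 concludes.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\nabla H$, $\nabla^2H$ for the gradient and the Hessian. The interior and the boundary of a set $K$ are $\operatorname{int}K$ and $\partial K$. For a scalar function $V$, the symbol $\dot V$ denotes its derivative along the closed loop.

### 2.1 Neural IDA-PBC

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
a design domain $\mathcal X\subseteq\mathbb R^n$, and a target $x^\star\in\operatorname{int}\mathcal X$. In [9] the plant is port-Hamiltonian, but this will play no role. Let $g^\perp(x)\in\mathbb R^{(n-m)\times n}$ satisfy $g^\perp g=0$.

We denote by $J,R,H$ the *learned* interconnection, damping and energy, called $\tilde J_d,\tilde R_d,\tilde H_d$ in [9]. With $\tilde f_d:=(J-R)\nabla H$, the control law and the mismatch are
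$$u=(g^\top g)^{-1}g^\top(\tilde f_d-f),\qquad \mu:=g^\perp(\tilde f_d-f). \tag{2}$$
We work under the regularity and structural conditions of [9].

**Standing assumption 1.** The functions $g,g^\perp,J,R$ are locally Lipschitz, $H$ is $C^2$, and $\mu$ is $C^1$. The matrix $G:=\begin{pmatrix}g^\top\\ g^\perp\end{pmatrix}$ is invertible on $\mathcal X$. Moreover:

1. $J=-J^\top$, $R=R^\top\succ0$ and $\nabla^2H\succ0$ on $\mathcal X$;
2. $H>0$ on $\mathcal X\setminus\{x^\star\}$;
3. $H(x^\star)=0$ and $\nabla H(x^\star)=0$.

For $\varepsilon>0$, set $\mathcal H_\varepsilon:=\{x\in\mathcal X:H(x)\le\varepsilon\}$ and $\mathcal D:=\mathcal X\setminus\mathcal H_\varepsilon$.

### 2.2 Stability under approximate matching

The result to be proved is the following.

**Theorem 1** ([9, Theorem 2]). *Let $\mu$ be bounded, let $\mathcal H_\varepsilon\subsetneq\mathcal X$ be compact, and suppose that*
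$$\nabla H^\top R\,\nabla H>\nabla H^\top G^{-1}\begin{pmatrix}0\\ \mu\end{pmatrix} \tag{3}$$
*on $\mathcal D\cup\partial\mathcal H_\varepsilon$. There is $\bar\mu^\star>0$ such that, if*
$$\|\mu(x)\|\le\bar\mu^\star,\qquad \Big\|\frac{\partial\mu}{\partial x}(x)\Big\|\le\bar\mu^\star \tag{4}$$
*on $\mathcal H_\varepsilon$, then the closed loop (1), (2) has a locally asymptotically stable equilibrium in $\mathcal H_\varepsilon$.*

For this statement to have content, $\bar\mu^\star$ must not depend on $\mu$. Our threshold depends only on bounds for $J,R,H,G$, and not on $f$ or $\mu$. The proof in [9] also asserts exponential stability, attraction of $\mathcal H_\varepsilon$, and convergence from $\mathcal D$. We treat these assertions as well.

## 3 Stability of the shifted equilibrium

We first write the mismatch as an error in the gradient.

**Proposition 1.** *The matrix $A:=J-R$ is invertible on $\mathcal X$, and the closed loop (1), (2) is*
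$$\dot x=A(x)\big(\nabla H(x)-w(x)\big),\qquad w:=B\mu,\qquad B:=A^{-1}G^{-1}\begin{pmatrix}0\\ I_{n-m}\end{pmatrix}. \tag{5}$$

**Proof.** For $v\ne0$ we have $v^\top Av=-v^\top Rv<0$, so $A$ is invertible. By (2), $g^\top\dot x=g^\top\tilde f_d$ and $g^\perp\dot x=g^\perp\tilde f_d-\mu$. Hence $\dot x=\tilde f_d-G^{-1}\binom{0}{\mu}$, which is (5). ∎

Let $K\subseteq\mathcal X$ be a compact convex set containing the closed ball $\mathcal B$ with centre $x^\star$ and radius $\rho>0$. By compactness, there are positive constants $r,a,h,M,b$ such that, on $K$,
$$R\succeq rI,\qquad \|A\|\le a,\qquad hI\preceq\nabla^2H\preceq MI,\qquad \max_K\|B\|+\operatorname{Lip}_K(B)\le b.$$
Here $\operatorname{Lip}_K(B)$ is the Lipschitz constant of $B$ on $K$, which is finite because $B$ is locally Lipschitz. Note that $r\le a$, since $r\|v\|^2\le-v^\top Av\le a\|v\|^2$.

**Theorem 2.** *Suppose that (4) holds on $K$ with*
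$$0<\bar\mu^\star<\frac{rh}{ab}\min\{1,\rho\}. \tag{6}$$
*Set $\delta:=b\bar\mu^\star/\min\{1,\rho\}$ and $\lambda:=h(rh-a\delta)/M>0$.*

*(a) The closed loop has exactly one equilibrium $\bar x$ in $K$. It lies in $\operatorname{int}\mathcal B$ and is locally exponentially stable. As long as a solution stays in $K$, it satisfies*
$$\|x(t)-\bar x\|\le\sqrt{M/h}\;e^{-\lambda t}\,\|x(0)-\bar x\|. \tag{7}$$

*(b) If $K=\mathcal H_\varepsilon\subset\operatorname{int}\mathcal X$, then $K$ is forward invariant. Hence (7) holds for all $x(0)\in\mathcal H_\varepsilon$ and $t\ge0$.*

*(c) If, in addition, $\dot H<0$ on $\mathcal D$ and all sets $\mathcal H_c$ are compact, then every solution that remains in $\mathcal X$ converges to $\bar x$. When $\mathcal X$ is open, all solutions starting in $\mathcal X$ remain there.*

**Proof.** By (6), $a\delta<rh$, and thus $\delta<h$. Since $K$ is convex, (4) and the identity
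$$w(x)-w(y)=B(x)\big(\mu(x)-\mu(y)\big)+\big(B(x)-B(y)\big)\mu(y)$$
give
$$\|w(x)\|\le\delta\rho,\qquad \|w(x)-w(y)\|\le\delta\|x-y\|,\qquad x,y\in K. \tag{8}$$

*The equilibrium.* By (5), the equilibria are the solutions of $\nabla H=w$, that is, the fixed points of
$$T(x):=x-\tfrac1M\big(\nabla H(x)-w(x)\big).$$
The map $x\mapsto x-\nabla H(x)/M$ fixes $x^\star$, and its Jacobian has norm at most $1-h/M$ on $K$. By (8), $T$ is therefore Lipschitz on $K$ with constant $1-(h-\delta)/M<1$, and for $x\in\mathcal B$,
$$\|T(x)-x^\star\|\le(1-h/M)\rho+\delta\rho/M<\rho.$$
Banach's theorem gives a fixed point $\bar x\in\operatorname{int}\mathcal B$. The Lipschitz bound excludes a second one in $K$.

*The energy inequality.* For $x,y\in K$, put
$$H_y(x):=H(x)-H(y)-\nabla H(y)^\top(x-y),\qquad e:=\nabla H(x)-\nabla H(y).$$
Integrating the Hessian bounds along the segment from $y$ to $x$ gives
$$\tfrac h2\|x-y\|^2\le H_y(x)\le\tfrac M2\|x-y\|^2,\qquad \|e\|\ge h\|x-y\|. \tag{9}$$
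For fixed $y$, the gradient of $H_y$ is $e$. Hence, by (5) and the skew-symmetry of $J$,
$$\begin{aligned}\dot H_y&=-e^\top Re+e^\top A\big(\nabla H(y)-w(x)\big)\\ &\le-\|e\|\Big(rh\|x-y\|-a\|w(x)-\nabla H(y)\|\Big).\end{aligned} \tag{10}$$
We apply this inequality with two choices of $y$.

(a) Take $y=\bar x$, so that $\nabla H(y)=w(\bar x)$. Then (8)–(10) give
$$\dot H_{\bar x}\le-h(rh-a\delta)\|x-\bar x\|^2\le-2\lambda H_{\bar x}\qquad\text{on }K.$$
Together with (9), this proves (7). Since $\bar x\in\operatorname{int}K$, estimate (7) prevents solutions starting near $\bar x$ from reaching $\partial K$. Thus $\bar x$ is locally exponentially stable.

(b) Take $y=x^\star$, so that $H_y=H$ and $\nabla H(y)=0$. On $\partial K$ we have $\|x-x^\star\|\ge\rho$, and (8)–(10) give
$$\dot H\le-h\rho^2(rh-a\delta)<0.$$
Thus no solution can leave $\mathcal H_\varepsilon$.

(c) Let $x(0)\in\mathcal D$ and $c:=H(x(0))$. While the solution is in $\mathcal D$, it stays in the compact set $\mathcal H_c\setminus\operatorname{int}\mathcal H_\varepsilon\subseteq\mathcal D\cup\partial\mathcal H_\varepsilon$. In particular, it cannot leave an open $\mathcal X$. On this compact set, $\dot H$ is continuous and negative, so it is bounded above by a negative constant. Since $H\ge0$, a solution that remains in $\mathcal X$ enters $\mathcal H_\varepsilon$ in finite time, and (b) applies. ∎

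**Proof of Theorem 1.** Since $x^\star\in\operatorname{int}\mathcal X$ and $H(x^\star)=0<\varepsilon$, the set $\mathcal H_\varepsilon$ contains a closed ball centred at $x^\star$. Take this ball as $K$, choose $\bar\mu^\star$ as in (6), and apply Theorem 2(a). ∎

Theorem 1 thus requires neither (3), nor a global bound on $\mu$, nor convexity of $\mathcal X$. The next two remarks relate parts (b) and (c) to the further assertions in [9].

**Remark 1.** Part (b) takes $K=\mathcal H_\varepsilon$, so it requires this set to be convex. This is automatic when $\mathcal X$ is convex. For other domains it is necessary for the conclusion. Indeed, suppose that a compact $\mathcal H_\varepsilon\subset\operatorname{int}\mathcal X$ is forward invariant and that all its trajectories converge to one point. Then it is connected. It is also locally convex, because $H$ is convex on every ball contained in $\mathcal X$. By the Tietze–Nakajima theorem [10], a closed, connected, locally convex subset of $\mathbb R^n$ is convex. This theorem is not used in the proofs above.

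**Remark 2.** By Proposition 1,
$$\dot H=-\nabla H^\top R\,\nabla H-\nabla H^\top G^{-1}\begin{pmatrix}0\\ \mu\end{pmatrix}.$$
The hypothesis $\dot H<0$ in (c) is therefore (3) with $\mu$ replaced by $-\mu$. The difference comes from a sign slip in the proof of [9, Proposition 2], where the perturbation is written as $+G^{-1}\binom0\mu$. Decrease of $H$ is what (3) is meant to express there. Our proof of Theorem 1 is valid with either sign.

Finally, the numerical constant in the threshold cannot be improved in general.

**Remark 3.** Let $\mathcal X=\mathbb R^2$, $f=0$, $g=(0,1)^\top$, $g^\perp=(1,0)$, $J=0$, $R=rI$ and $H=\frac h2\|x\|^2$. Take for $K$ the unit disc, with $\rho=1$, $a=r$ and $b=1/r$. The upper bound in (6) equals $rh$. Since $\mu=-rhx_1$, condition (4) holds on $K$ with $\bar\mu^\star=rh$. Yet $\dot x_1=0$, so no equilibrium is asymptotically stable. Hence equality cannot be allowed in (6).

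## 4 Conclusions

We proved the stability theorem of [9] directly from the structure of the learned model. After factoring out $J-R$, a gradient step produces the equilibrium and the shifted Hamiltonian proves its exponential stability. On a compact convex sub-level set interior to the design domain, the same inequality also proves invariance. The dissipation condition is needed only for trajectories that start outside this set.
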